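# Course and pace optimization for a runner on a long loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We look for the best vertical profile of a loop with bounded slope in the runner model of Aftalion and Trélat, where the cost is the final time plus the motor effort. We study long races, with the anaerobic energy and the oxygen uptake curve scaled with the distance. We assume that the uptake has a plateau at its maximum and that the pace is limited by energy rather than by motor effort. We find the optimal cost up to a bounded error and prove that nearly optimal loops converge, after rescaling, to a single profile. Its slope is an explicit function of the propulsive force and of two multipliers. The flat course is asymptotically optimal if and only if the uptake is constant. If the uptake rises and then falls, the optimal profile has at most two climbs. We also compute the first-order effect of any gentle Lipschitz slope.

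## 1 Introduction

Organizers who want fast times look for flat roads. Yet a hill stores energy, and the oxygen supply of a runner varies during a race. It may therefore pay to climb at some moments and to recover the height at others. In this paper, we let the profile of the course be an unknown of the control problem.

Keller [9] described a race by Newton's law and an energy balance with constant oxygen uptake. Aftalion and Bonnans [2] made the uptake $\sigma$ a function of the remaining anaerobic energy $e$: it rises at the start, stays on a plateau $\bar\sigma$, and drops near the finish. Aftalion and Trélat [4] added the motor control equation of [10] and considered a slope $\beta(x)$. With position $x$, velocity $v$, propulsive force $f$, maximal force $F$ and neural drive $u$, their system is

$$
\begin{aligned}
\dot x&=v, && x(0)=0,\quad x(t_f)=d,\\
\dot v&=-v/\tau+f-g\beta(x), && v(0)=v^0,\\
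\dot f&=\gamma\big(u(F-f)-f\big),\\
\dot e&=\sigma(e)-fv, && e(0)=e^0,
\end{aligned}\tag{1}
$$

and the cost is

$$
J=t_f+M,\qquad M=\frac\alpha2\int_0^{t_f}u^2\,dt. \tag{2}
$$

The constants $\tau,g,\gamma,F,\alpha,v^0,e^0$ are positive, $\sigma$ is Lipschitz, and $f(0)$ is free.

A *course* is a measurable function $\beta:[0,d]\to[-1,1]$, with height $h(x)=\int_0^x\beta$. It is a *$\delta$-loop* if $|\beta|\le\delta$ and $h(d)=0$. A *race* is a solution of (1) with $u\in L^2$, $v>0$, $0\le f\le F$ and $e\ge0$. We write $J_d[\beta]$ for the infimum of $J$ on the course $\beta$, and $J_d(\delta)$ for the infimum over all $\delta$-loops. The condition $e(t_f)=0$ is also imposed in [4]. Theorems 1–3 hold with or without it, because our lower bounds do not use it and the races built in their proofs satisfy it.

Pacing on a prescribed terrain is studied in [5, 8] and in [4, Section 5]. The horizontal shape of a track is optimized in [3]. For the vertical profile, the closest result we know is that of Bos, Slawinski, Slawinski and Stanoev [7]: a cyclist with a given average power is fastest on the straight line between two points. For a loop, this would point to the flat course. We show that the answer changes as soon as the uptake depends on the energy.

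Our main tool is a storage function, as in the dissipativity approach to turnpike theory (see [12] and its references). The linear turnpike theorem of [12] is applied there to a runner on flat ground with constant $\sigma$. It requires dynamics independent of the drifting variables, here $x$ and $e$, so we argue directly. On flat ground, the opposite monotonicity of velocity and uptake, which we recover, was studied in [1] and observed numerically in [4]. The benefit of a hard start for oxygen kinetics is known to physiologists [6].

Section 2 treats an end effect present at every distance. Section 3 contains the optimal loop for long races. Section 4 deals with gentle hills, and Section 5 with the parameters of [4].

## 2 A first comparison with the flat course

**Proposition 1.** *Let $d>0$ and $0<\delta\le1$. For every race on the flat course, there is a race on some $\delta$-loop with smaller $t_f$ and no larger $M$. It may end with $e(t_f)>0$.*

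*Proof.* For $a\ge0$ and small $r,\varepsilon>0$, put
$$\chi(t)=\min(t/r,1)-a\max\big(0,(t-t_f+r)/r\big),\qquad \tilde f=(1-\varepsilon)f,\qquad \tilde v=(1+\varepsilon\chi)v.$$
The drive producing $\tilde f$ is $\tilde u=(1-\varepsilon)u(F-f)/(F-\tilde f)$, so $|\tilde u|\le|u|$. Since $\tilde f\tilde v\le fv$, comparison gives $\tilde e\ge e\ge0$. Newton's law holds for the slope defined by
$$g\beta(\tilde x(t))=-\varepsilon\big((1+\chi)f+\dot\chi v\big).$$
If $\int\chi v>0$, the distance $d$ is reached before $t_f$, by a time $O(\varepsilon)$. Then
$$g\,h(d)=-\varepsilon N+O(\varepsilon^2),\qquad N=\int_0^{t_f}\big((1+\chi)fv+\dot\chi v^2\big)dt.$$
As $r\to0$, we have $\int\chi v\to d$ and $N\to2\int fv+(v^0)^2-a\,v(t_f)^2$, locally uniformly in $a$. The last limit is positive at $a=0$ and negative at some $a_1$. Fix $r$ small, and then $\varepsilon$ small. By continuity, $h(d)=0$ for some $a\in(0,a_1)$, and $|\beta|\le\delta$. ∎

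This construction turns the kinetic energy left at the finish into height, and works even for constant $\sigma$. We now look for a gain proportional to the distance.

## 3 Main results for long races

We let $d\to\infty$ with
$$e^0=Ed,\qquad \sigma(e)=S(e/d),$$
where $E>0$, the function $S$ and the other parameters are fixed. Each phase of the uptake curve then keeps its share of the race.

Holding a constant force $f$ requires the drive $U(f)=f/(F-f)$. We set

$$
m(f)=\frac\alpha2U(f)^2,\qquad n(f)=fm'(f)=\frac{\alpha Ff^2}{(F-f)^3}=2m(f)+\alpha U(f)^3. \tag{3}
$$

The turnpike velocity and force of [4] for constant uptake $\bar\sigma$ are

$$
v_c=\frac{E\tau}2+\sqrt{\bar\sigma\tau+\frac{E^2\tau^2}4},\qquad f_c=\frac{v_c}\tau,\qquad\text{so that}\quad f_c-\frac{\bar\sigma}{v_c}=E. \tag{4}
$$

We make two assumptions.

**(H1)** $S:[0,\infty)\to[0,\bar\sigma]$ is Lipschitz, $\bar\sigma>0$, and $\{\eta\in[0,E]:S(\eta)=\bar\sigma\}$ has measure $\omega>0$.

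**(H2)** $f_c<F$ and $n(f_c)<1+m(f_c)$.

The first covers the three-piece curve of [4]. The second says that the cost per metre $(1+m(f))/(\tau f)$ is decreasing at $f_c$: with more energy, the runner would choose to go faster. We shall use the positive constants

$$
p_c=\frac{1+m(f_c)-n(f_c)}{\bar\sigma+f_cv_c},\qquad \mu_c=p_c+\frac{m'(f_c)}{v_c},\qquad \lambda_c=(p_c+\mu_c)f_c. \tag{5}
$$

In the variable $\xi=x/d\in[0,1]$, the optimal slope $\beta_*$, force $f_*$, velocity $v_*$ and scaled energy $\eta_*$ have the form

$$
\boxed{\begin{aligned}
&g\beta_*=\max\big(-g\delta,\min(g\delta,\psi(f_*))\big),\qquad
\psi(f)=f-\frac{\lambda+\sqrt{\lambda^2+8\mu\, n(f)/\tau}}{4\mu},\\
&f_*=Y(S(\eta_*)),\qquad v_*=\tau(f_*-g\beta_*),\qquad
\eta_*'=\frac{S(\eta_*)}{v_*}-f_*,\quad\eta_*(0)=E.
\end{aligned}}\tag{6}
$$

Here $\lambda,\mu>0$ are the multipliers of distance and height. The function $Y:[0,\bar\sigma]\to(0,F)$ is Lipschitz and strictly decreasing, and its inverse is given explicitly by (16). When $\delta=0$, we have $\beta_*=0$, and $\mu$ and $\psi$ play no role. Constants $C,c>0$ never depend on $d$ or on the race.

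**Theorem 1.** *Assume (H1), (H2) and $0\le\delta\le1$. There is a Lipschitz profile of the form (6) with $\eta_*(1)=0$ and $\int_0^1\beta_*=0$ which has the following properties. Let*
$$j(\delta)=\int_0^1\frac{1+m(f_*)}{v_*}\,d\xi,\qquad h_*(\xi)=\int_0^\xi\beta_*.$$

*(i) For large $d$,*
$$j(\delta)d-C\le J_d(\delta)\le J_d[\beta_*(\cdot/d)]\le j(\delta)d+C.$$

*(ii) For large $d$ and any $\kappa\ge0$, every $\delta$-loop with $J_d[\beta]\le J_d(\delta)+\kappa$ satisfies*
$$\max_{0\le x\le d}|h(x)-d\,h_*(x/d)|\le C\sqrt{(1+\kappa)d}.$$

*(iii) If $\delta>0$, then $j(\delta)<j(0)$ if and only if $S$ is not constant on $[0,E]$.*

A *climb* is a connected component of $\{\beta_*>0\}$.

**Theorem 2.** *Assume (H1), (H2), $0<\delta\le1$, and that $S$ is not constant on $[0,E]$.*

*(i) The optimal profile climbs exactly when the uptake $S(\eta_*)$ lies in a certain interval. If $S$ is nondecreasing and then nonincreasing on $[0,E]$, there are one or two climbs.*

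*(ii) Suppose that*
$$2f_c+g\delta<F\quad\text{and}\quad f_c\,n'(2f_c+g\delta)<1. \tag{7}$$
*Then there is $s_0\in(\min_{[0,E]}S,\bar\sigma)$ such that the profile climbs where $S(\eta_*)<s_0$ and descends where $S(\eta_*)>s_0$.*

*(iii) Fix $\bar\sigma$, the data other than $S$, and a lower bound $\omega_0>0$ for $\omega$. If $m''(f_c)<2\tau\mu_c$, the conclusion of (ii) holds whenever $\bar\sigma-\min_{[0,E]}S$ is small enough. If $m''(f_c)>2\tau\mu_c$, the same is true with climbs and descents exchanged.*

The interpretation is as follows. The runner wants to pass quickly through the energy levels where the uptake is low, and so needs a high power $fv$ there. On flat ground, this power is lost in friction, whereas a climb stores part of it. But if the force is almost saturated, more power can only come from more speed, and a descent is needed instead. Under (7), a curve which rises and then falls, with $S(0)=S(E)$, gives the pattern climb, descent, climb. Two climbs therefore do occur.

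We now prove the two theorems.

### 3.1 Static problem

Let $B=g\delta$. The steady states form the bounded set
$$K=\{(v,f):\ v>0,\ 0\le f<F,\ |f-v/\tau|\le B\},$$
on which we define
$$\ell(v,f)=1+m(f)-\lambda v-\mu v(f-v/\tau).$$
Fix $\lambda>0$ and $\mu\ge0$, with $\psi=-\infty$ if $\mu=0$. For a force $y\in(0,F)$, let $b_y$ be the projection of $\psi(y)$ on $[-B,B]$, and put

$$
\begin{gathered}
v_y=\tau(y-b_y),\qquad P_y=yv_y,\qquad \ell_y=\ell(v_y,y),\\
k_y=\frac{m'(y)}{v_y},\qquad q_y=\frac{\lambda+\mu b_y+k_yy}{y+v_y/\tau},\qquad p_y=q_y-k_y.
\end{gathered}\tag{8}
$$

The number $\phi(y)=\tau(y-\psi(y))$ is the positive root of $2\mu\phi^2/\tau=\lambda\phi+n(y)$, or $+\infty$ if $\mu=0$. Since $v_y$ is the median of $\tau(y-B)$, $\phi(y)$ and $\tau(y+B)$, it is positive and increasing in $y$. Thus $y\mapsto P_y$ is an increasing bijection onto $(0,\tau F(F+B))$, an interval which contains $\bar\sigma$ by (H2). The quantities (8) are continuous in $(\lambda,\mu,y)$ and locally Lipschitz in $y$.

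The definition of $q_y$ can be written

$$\lambda=2q_yv_y/\tau-k_yy+(q_y-\mu)b_y, \tag{9}$$

or as $(q_y-\mu)(y+v_y/\tau)v_y=\lambda v_y+n(y)-2\mu v_y^2/\tau$. Hence $q_y-\mu$ has the sign of $\phi(y)-v_y$, which is that of $b_y-\psi(y)$. It follows that

$$(q_y-\mu)(b-b_y)\ge0\qquad\text{for }|b|\le B. \tag{10}$$

Taking $b=0$ and using (9), we get

$$2q_yv_y/\tau\ge\lambda+k_yy. \tag{11}$$

The function $\ell+p_yfv$ need not be convex. The next lemma nevertheless gives a global inequality, valid also away from steady states.

**Lemma 1.** *For $v,b\in\mathbb R$ and $0\le f<F$,*
$$
\begin{aligned}
&1+m(f)-\lambda v-\mu bv+p_yfv-q_yv(f-v/\tau-b)\\
&\qquad=\ell_y+p_yP_y+R_y+(q_y-\mu)(b-b_y)v,
\end{aligned}\tag{12}
$$
*where*
$$R_y=m(f)-m(y)-m'(y)(f-y)-k_y(f-y)(v-v_y)+\frac{q_y}\tau(v-v_y)^2.$$
*Moreover, with $c$ locally uniform in $y$,*
$$R_y\ge c\Delta^2,\qquad \Delta^2=(f-y)^2+(v-v_y)^2. \tag{13}$$

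*Proof.* The left side of (12) equals
$$1+m(f)-k_yfv-\lambda v+q_yv^2/\tau+(q_y-\mu)bv.$$
Expanding at $(v_y,y,b_y)$ and using (9) and $k_yv_y=m'(y)$ gives (12).

The power series of $m$ has nonnegative coefficients and starts in degree 2. For $i\ge2$,
$$f^i-y^i-iy^{i-1}(f-y)=(f-y)^2\sum_{r=0}^{i-2}(r+1)y^rf^{i-2-r}\ge\frac i2y^{i-2}(f-y)^2.$$
Therefore
$$R_y\ge\frac{k_yv_y}{2y}(f-y)^2-k_y(f-y)(v-v_y)+\frac{q_y}\tau(v-v_y)^2.$$
This form is positive definite when $k_yy<2q_yv_y/\tau$, which holds by (11). ∎

With $b=f-v/\tau$, the lemma and (10) give

$$\ell(v,f)+p_yfv\ge\ell_y+p_yP_y+c\Delta^2\qquad\text{on }K. \tag{14}$$

Let $\Lambda(P)$ be the infimum of $\ell$ on $K\cap\{fv=P\}$. By (14), $\Lambda(P_y)=\ell_y$, and the only minimizer is $(v_y,y)$. Also by (14), $\Lambda$ has at each $P_y$ a strictly supporting line of slope $-p_y$. Since $p_y$ is continuous, $\Lambda$ is strictly convex and $C^1$, with $\Lambda'(P_y)=-p_y$.

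Adding two instances of (14) gives $(p_y-p_z)(P_z-P_y)\ge2c(z-y)^2$ on compact sets. So $y\mapsto p_y$ is strictly decreasing, with a locally Lipschitz inverse.

### 3.2 Choice of the multipliers

For $\lambda,\mu\ge0$ and $0\le s\le\bar\sigma$, define
$$\Pi(s)=\sup_{K\cap\{fv>\bar\sigma\}}\frac{\max(-\ell,0)}{fv-s},\qquad D(\lambda,\mu)=\lambda-\int_0^E\Pi(S(\eta))\,d\eta.$$
We choose $(\lambda,\mu)$ to maximize $D$. If $B=0$, then $D$ does not depend on $\mu$, and we choose $\mu=0$.

*Step 1: a maximizer exists.* For the multipliers $(\lambda_c,\mu_c)$ and $y=f_c$, formulas (5) and (8) give $b_y=0$, $p_y=p_c$ and $\ell_y+p_c(P_y-\bar\sigma)=0$. Then (14) yields $\Pi\le p_c$, and by (4),

$$\sup D\ge\lambda_c-p_cE=\frac{1+m(f_c)}{v_c}. \tag{15}$$

The function $D$ is upper semicontinuous by Fatou's lemma. If $D>-\infty$, then $\Pi(\bar\sigma)<\infty$ by (H1), so $\ell\ge0$ on $K\cap\{fv=\bar\sigma\}$. This set contains a point with $f=v/\tau$ and, if $B>0$, a point with $f>v/\tau$. Hence $\lambda$ and $\mu$ are bounded, independently of $S$, and a maximizer exists. We fix one.

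By (15), $\lambda\ge(1+m(f_c))/v_c$. By (H2), it follows that $\ell(\tau f,f)<0$ for $f$ slightly above $f_c$. Thus $\Lambda$ takes a negative value to the right of $\bar\sigma$, and $\Pi>0$.

*Step 2: $\Lambda(\bar\sigma)>0$.* We know that $\Lambda(\bar\sigma)\ge0$. Suppose that it vanishes, and let $P_y=\bar\sigma$. By convexity, $\Pi(\bar\sigma)=p_y>0$. For small $\varepsilon>0$, (14) gives on $K$
$$\ell+\varepsilon v+(p_y-2\varepsilon/\omega)(fv-\bar\sigma)\ge c\Delta^2+\varepsilon v_y-C\varepsilon\Delta\ge0.$$
So replacing $\lambda$ by $\lambda-\varepsilon$ lowers $\Pi(\bar\sigma)$ by at least $2\varepsilon/\omega$, and raises no value of $\Pi$. Then $D$ increases by at least $\varepsilon$, a contradiction.

*Step 3: the function $Y$.* By Step 2, $\ell$ is bounded below by a positive constant when $fv$ is near $\bar\sigma$. The same is true when $f$ is near $F$. The supremum defining $\Pi$ can therefore be restricted to one compact subset of $K\cap\{fv>\bar\sigma\}$, for all $s$ and all nearby multipliers. In particular, $\Pi$ is Lipschitz and strictly increasing in $s$.

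The strictly convex function $P\mapsto\Lambda(P)+\Pi(s)(P-s)$ attains its minimum $0$ on $\{P>\bar\sigma\}$. So the supremum is attained at a single point $(v_y,y)$, with $y=Y(s)$, and

$$p_y=\Pi(s)>0,\qquad P_y>\bar\sigma,\qquad \ell_y+p_y(P_y-s)=0. \tag{16}$$

By the end of Section 3.1, $Y$ is Lipschitz and strictly decreasing.

*Step 4: distance and height.* We use Danskin's theorem: a maximum over a fixed compact set of a smooth family is differentiable in the parameter wherever the maximizer is unique, and its derivative is computed at the maximizer. With $y=Y(S(\eta))$, dominated convergence gives

$$\partial_\lambda D=1-\int_0^E\frac{v_y\,d\eta}{P_y-S(\eta)},\qquad \partial_\mu D=-\int_0^E\frac{b_yv_y\,d\eta}{P_y-S(\eta)}. \tag{17}$$

The first derivative vanishes since $\lambda>0$. If $B>0$ and $\mu=0$, then $b_y=-B$ and $\partial_\mu D>0$, which is impossible. So $\mu>0$ when $B>0$, and in all cases the second derivative vanishes.

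We define the profile by (6). The right side of the equation for $\eta_*$ is Lipschitz and negative, and the vanishing of (17) means that $\eta_*(1)=0$ and $\int_0^1\beta_*=0$. Dividing the last equation of (16) by $v_*$ and integrating in $\xi$ gives $j(\delta)=D(\lambda,\mu)$.

Finally, for $y=Y(s)$,

$$1+m(y)=p_ys+q_yv_y^2/\tau,\qquad \lambda v_y+\alpha U(y)^3\le2. \tag{18}$$

The identity follows from (9) and (16). The inequality then follows from (11) and (3).

### 3.3 Estimates for an arbitrary race

Consider a race on any course, with $t_f\le(j(\delta)+1)d$. Along it, put
$$y(t)=Y(\sigma(e(t))),\qquad I=\int_0^{t_f}\Delta^2dt.$$
We regard $\eta=e/d$ as a function of $\xi=x/d$.

**Lemma 2.** *With constants independent of the course,*
$$J\ge j(\delta)d+\mu g\,h(d)+\int_0^d(q_y-\mu)(g\beta-b_y)\,dx+cI-C, \tag{19}$$
$$\max|\eta-\eta_*|\le C\sqrt{I/d}, \tag{20}$$
$$\max|h(x)-d\,h_*(x/d)|+\Big|t_f-d\int_0^1\frac{d\xi}{v_*}\Big|\le C\big(1+\sqrt{Id}\big). \tag{21}$$

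*Proof.* We have $v\le\max(v^0,\tau(F+g))$. So $\dot e$ is bounded, and $q_{y(t)}$ has Lipschitz constant $C/d$. An integration by parts gives $\int q_yv\dot v\,dt=O(1)$.

Take $b=g\beta(x(t))$ in (12) and use (16). When $f<F$, this gives
$$1+m(f)=\lambda v+\mu g\beta v+\Pi(\sigma(e))\dot e+q_yv\dot v+R_y+(q_y-\mu)(g\beta-b_y)v.$$
Since $j(\delta)=D(\lambda,\mu)$, integration yields

$$
\begin{aligned}
\int_0^{t_f}(1+m(f))\,dt={}&j(\delta)d+\mu g\,h(d)+\int_0^{e(t_f)}\Pi(\sigma(e))\,de\\
&+\int_0^{t_f}R_y\,dt+\int_0^d(q_y-\mu)(g\beta-b_y)\,dx+O(1).
\end{aligned}\tag{22}
$$

For $f_1<F$, this identity remains true, and allows $f=F$, if the term $m(f)$ is replaced by $m(\min(f,f_1))$ on the left and in $R_y$. The other terms of $R_y$ and $\Delta$ are bounded, so (13) also remains true if $f_1$ is fixed close enough to $F$. By the Appendix, $M\ge\int m(\min(f,f_1))\,dt-C$. Since $\Pi>0$ and $e(t_f)\ge0$, we obtain (19).

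Next,
$$\dot e=\Big(\frac{\sigma(e)}{v_y}-y\Big)v+O(\Delta),\qquad g\beta v=b_yv-v\dot v+O(\Delta),\qquad 1=\frac v{v_y}+O(\Delta),$$
and $\int\Delta\,dt\le C\sqrt{Id}$. By the first relation, $\eta$ solves the integral equation for $\eta_*$ with an error $O(\sqrt{I/d})$. Gronwall's lemma gives (20). Integrating the other two relations and using (20) gives (21). ∎

### 3.4 Construction of a race

We include a perturbation which is needed in Section 4. Let $\beta_1,w$ be Lipschitz on $[0,1]$, and let $\varepsilon\ge0$, with $\varepsilon=0$ unless $\delta=0$. For a constant $\theta$, set
$$f^\theta=f_*+\varepsilon(g\beta_1+w)+\theta,\qquad v^\theta=v_*+\tau(\varepsilon w+\theta).$$

**Lemma 3.** *For small $\varepsilon$ and large $d$, there is $\theta=O(\varepsilon+1/d)$ such that $f=f^\theta(x/d)$ defines a race on the course $(\beta_*+\varepsilon\beta_1)(x/d)$ with $e(t_f)=0$. It satisfies $\max|\eta-\eta_*|\le C(\varepsilon+1/d)$, $I\le C(1+\varepsilon^2d)$ and*
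$$t_f=d\int_0^1\frac{d\xi}{v^\theta}+O(1),\qquad M=d\int_0^1\frac{m(f^\theta)}{v^\theta}\,d\xi+O(1). \tag{23}$$
*The constants depend on $\beta_1,w$ only through bounds on their Lipschitz norms.*

*Proof.* For small $\varepsilon$ and $\theta$, $f^\theta$ stays in a compact subset of $(0,F)$ and $v^\theta\ge c$. Newton's law reads $\tau\dot v=v^\theta(x/d)-v$. So $v$ stays between positive constants, and
$$|v-v^\theta(x/d)|\le C\big(\exp(-t/\tau)+1/d\big).$$
In particular, $\int_0^1|v-v^\theta|\,d\xi\le C/d$. The drive is $u=U(f)+O(1/d)$, and (23) follows.

Extend $S$ by $S(0)$ to negative arguments. Since $\eta'=S(\eta)/v-f^\theta$, the difference $z=\eta-\eta_*$ solves
$$z'=a(\xi)z-\theta\Big(1+\frac{\tau S(\eta_*)}{v_*v^\theta}\Big)+r(\xi),\qquad z(0)=0,$$
with $|a|\le C$ and $\|r\|_{L^1}\le C(\varepsilon+1/d)$, uniformly in $\theta$. By variation of constants, $z(1)$ has the sign of $-\theta$ for $\theta=\pm C_1(\varepsilon+1/d)$, if $C_1$ is large. Some intermediate $\theta$ gives $\eta(1)=0$.

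For this $\theta$, we have $\max|z|\le C(\varepsilon+1/d)$. Hence $\eta>0$ on $[0,1/2]$. On $[1/2,1]$, $\eta'$ is uniformly close to $\eta_*'<0$, so $\eta\ge0$ there too. Finally, $\Delta\le C(\varepsilon+1/d+\exp(-t/\tau))$, which bounds $I$. ∎

### 3.5 The optimal loop

The function $\sqrt{n(f)}=\sqrt{\alpha F}\,f(F-f)^{-3/2}$ is positive and strictly convex on $(0,F)$. The square root in (6) is a convex, strictly increasing function of $\sqrt n$. Hence $\psi$ is strictly concave.

*Proof of Theorem 1.* The upper bound in (i) is Lemma 3 with $\varepsilon=0$. For the lower bound, only races with $t_f\le(j(\delta)+1)d$ matter. On a $\delta$-loop, (19) and (10) give for these races
$$J\ge j(\delta)d+cI-C.$$

In (ii), we may assume $\kappa\le d/2$, since $|h|\le d$. Choose a race with $J\le J_d[\beta]+1$. The last inequality applies and gives $I\le C(1+\kappa)$. We conclude by (21).

For (iii), note that $j(\delta)\le j(0)$ by (i). If equality holds, then (ii) applies to the flat course with $\kappa$ bounded, so $\beta_*=0$ and $\psi(f_*)=0$ on $[0,1]$. A strictly concave function has at most two zeros. So $f_*$ is constant, and $S$ is constant on $[0,E]$. Conversely, if $S$ is constant on $[0,E]$, then $\beta_*$ is constant, hence zero, and (i) gives $j(0)=j(\delta)$. ∎

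*Proof of Theorem 2.* We have just seen that $\beta_*$ is not identically zero, so it takes both signs. The set $\{s:\psi(Y(s))>0\}$ is an interval, because $\psi$ is concave and $Y$ is monotone. Its preimage on each monotone piece of $S\circ\eta_*$ is an interval. This proves (i).

For (ii) and (iii), it is enough to find the sign, on the range of $f_*$, of
$$\psi'(f)=1-\frac{n'(f)}{\tau\sqrt{\lambda^2+8\mu n(f)/\tau}}.$$
Since $\lambda\ge1/v_c$, (18) gives $v_*\le2v_c$, and so $f_*\le2f_c+g\delta$. Also $\psi'\ge1-f_cn'$, and $n'$ is increasing. This proves (ii).

For (iii), take a sequence of curves $S$ tending uniformly to $\bar\sigma$ on $[0,E]$, with $\omega\ge\omega_0$. By Step 1 of Section 3.2, a subsequence of the multipliers converges, with limit $\lambda>0$. By (16) and (18), the values of $Y$ stay in a compact subset of $(0,F)$. The vanishing of $\partial_\lambda D$ gives $P_y-\bar\sigma\ge\omega v_y\ge\omega_0\bar\sigma/F$ at $y=Y(\bar\sigma)$. By monotonicity, $P_y-\bar\sigma\ge\omega_0\bar\sigma/F$ on the whole range of $Y$.

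Thus every limit $y$ of values of $f_*$ satisfies $P_y>\bar\sigma$ and $\ell_y+p_y(P_y-\bar\sigma)=0$, for the limiting multipliers. This says that the tangent to $\Lambda$ at $P_y$ passes through $(\bar\sigma,0)$, which determines $y$ by strict convexity. So $f_*$ converges uniformly to a constant $y$.

The conditions $\int\beta_*=0$ and $\eta_*(1)=0$ give $b_y=0$ and, by (4), $y=f_c$. Then (10) gives $q_y=\mu$, and (18) and (9) give $(\lambda,\mu)=(\lambda_c,\mu_c)$. For these values, the square root in $\psi'(f_c)$ equals $4\mu_cf_c-\lambda_c$, and
$$\psi'(f_c)=\frac{f_c\big(2\tau\mu_c-m''(f_c)\big)}{2\tau\mu_cf_c+m'(f_c)}.$$
This limit does not depend on the subsequence, and (iii) follows by continuity. ∎

## 4 Running on gentle hills

Denote by $f_\flat,v_\flat,\lambda_\flat$ the force, velocity and multiplier for $\delta=0$. Along this profile, $q_y$ becomes

$$q_\flat(\xi)=Q(f_\flat(\xi)),\qquad Q(f)=\frac{\lambda_\flat}{2f}+\frac{\alpha F}{2\tau(F-f)^3}. \tag{24}$$

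The next theorem shows that $gq_\flat(\xi)$ is the cost of one metre of climb placed at $\xi$.

**Theorem 3.** *Assume (H1) and (H2). Let $\beta_1$ be Lipschitz on $[0,1]$, and let $A=g\int_0^1q_\flat\beta_1$.*

*(i) For small $\varepsilon>0$ and large $d$, uniformly for $\beta_1$ bounded in Lipschitz norm,*
$$J_d[\varepsilon\beta_1(\cdot/d)]=\big(j(0)+\varepsilon A\big)d+O(1+\varepsilon^2d).$$

*(ii) Suppose that $S$ is not constant on $[0,E]$. Then $A<0$ for some $\beta_1$ with $\int\beta_1=0$, and for some with $\int\beta_1>0$. Whenever $A<0$, $\varepsilon$ is small and $d\ge d_0(\varepsilon)$, the course $\varepsilon\beta_1(\cdot/d)$ carries a race whose time $t_f$ and effort $M$ are both smaller, by at least $\varepsilon|A|d/4$, than those of any flat race with $J\le J_d(0)+1$.*

*(iii) Suppose that $q_\flat(0)\ne q_\flat(1)$. Let $\beta_1$ be Lipschitz, $1$-periodic, of zero mean, and not a trigonometric polynomial. Then $A<0$ for some translate $\beta_1(\cdot+z)$.*

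By (ii), a long course which finishes above its start can be faster than the flat one. In the situation of (iii), a gently undulating circuit beats the flat course once the start line is well placed.

*Proof.* (i) We use Section 3 with $\delta=\mu=b_y=0$. Races with $t_f>(j(0)+1)d$ can again be ignored. For the others, (19) and (20) give
$$J\ge(j(0)+\varepsilon A)d-C\varepsilon\sqrt{Id}+cI-C\ge(j(0)+\varepsilon A)d-C(1+\varepsilon^2d).$$
For the race of Lemma 3, with any $w$, we have $R_y\le C\Delta^2$ and $M=\int m(f)\,dt+O(1)$. So (22) gives

$$J=(j(0)+\varepsilon A)d+O(1+\varepsilon^2d). \tag{25}$$

(ii) The function $f_\flat$ is not constant and $Q$ is strictly convex, so $q_\flat$ is not constant. Thus $\beta_1=\int_0^1q_\flat-q_\flat$ has $A<0$, and this persists if a small positive constant is added.

Now take any $\beta_1$ with $A<0$, and put $\rho=1+m(f_\flat)-n(f_\flat)$. By (18) with $y=f_\flat$, we have $\rho=p_y(s+P_y)>0$. By (3), $\rho$ is not constant. We can therefore choose a linear combination $w$ of $1$ and $\rho$ such that
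$$\tau\int_0^1\frac w{v_\flat^2}=-\frac A2,\qquad \tau\int_0^1\frac{\rho w}{v_\flat^2}=g\int_0^1\frac{m'(f_\flat)\beta_1}{v_\flat}-A.$$
Expanding (23) gives, up to $O(\varepsilon^2+1/d)$,
$$\frac Jd=j(0)+\varepsilon A-\theta\tau\int_0^1\frac\rho{v_\flat^2},\qquad \frac{t_f}d=\int_0^1\frac1{v_\flat}+\frac{\varepsilon A}2-\theta\tau\int_0^1\frac1{v_\flat^2}.$$
Comparison with (25) shows that $\theta=O(\varepsilon^2+1/d)$. So $t_f/d$ and $M/d$ differ from $\int1/v_\flat$ and $\int m(f_\flat)/v_\flat$, respectively, by $\varepsilon A/2+O(\varepsilon^2+1/d)$. For a flat race with $J\le J_d(0)+1$, (19) bounds $I$. By (21) and Theorem 1(i), the corresponding differences are then $O(d^{-1/2})$. This proves (ii).

(iii) The continuous function $A(z)=g\int_0^1q_\flat(\xi)\beta_1(\xi+z)\,d\xi$ has zero mean, and its Fourier coefficients are $g\,\overline{\hat q_\flat(\nu)}\,\hat\beta_1(\nu)$. Integration by parts and the Riemann–Lebesgue lemma give $2\pi i\nu\,\hat q_\flat(\nu)\to q_\flat(0)-q_\flat(1)\ne0$. Hence $A(z)$ is not identically zero, and it takes negative values. ∎

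**Remark 1.** Since $2\tau f^2Q'=fm''-m'-\tau\lambda_\flat$ and $\tau\lambda_\flat\ge1/f_c$, we have $Q'(f)<0$ whenever $f_cn'(f)<1$. So $q_\flat(0)\ne q_\flat(1)$ if $S(0)\ne S(E)$ and (7) holds with $\delta=0$.

**Remark 2.** The measured cost of running is not linear in the slope [11]. Replace $g\beta$ in (1) by $G(\beta)$, where $G$ is $C^2$, $G(0)=0$ and $G'(0)>0$. Theorem 3(i), applied to $G(\varepsilon\beta_1)/(g\varepsilon)$, gives the same expansion with $G'(0)$ in place of $g$. For nonconstant uptake, a smooth convex penalty on slopes therefore does not make the flat course optimal in long races.

## 5 The parameters of a real 1500 m

In [4], the values $E=4651/1500$, $\tau=0.932$, $F=8$, $\alpha=10^{-5}$ and $\bar\sigma=22$ are used for a real race. The uptake starts at $6$ and ends at $20$. We find $f_c\simeq6.65$ and $n(f_c)-m(f_c)\simeq1.3\times10^{-3}$, so (H2) holds. In long races with this scaled curve, the optimal profile is not flat and has one or two climbs.

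Let $\bar f=\min f_\flat$ be the force on the plateau. Integrating the energy equation in (6) gives $E\ge\bar f-\bar\sigma/(\tau\bar f)$, so $\bar f\le f_c$. Since $f_cn'(f_c)\simeq0.024$, Remark 1 shows that $q_\flat$ is smaller just before and just after the plateau than on it. A gentle loop which climbs there and descends during the plateau has $A<0$.

Both cases of Theorem 2(iii) are compatible with (H2). For $F=8$, we have $m''(f_c)\simeq5\times10^{-4}$ and $2\tau\mu_c\simeq0.030$. For $F=7$, these numbers become $0.095$ and $0.031$, while $n(f_c)-m(f_c)\simeq0.07$. With a nearly constant uptake, these two runners want their climbs in opposite places.

Two limitations should be noted. Theorem 2 does not decide the order of the optimal climbs for the runner of [4], for whom (7) fails and the uptake is far from constant. Also, our error constants are not explicit, so the theorems do not quantify the gain at $d=1500$.

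## 6 Conclusion

Under (H1) and (H2), we have solved the joint optimization of the pace and of the profile of a loop in the long-race limit, with inertia and motor control included. The optimal slope is a truncated concave function of the force, and the force is a decreasing function of the oxygen uptake. With constant uptake, hills save only a bounded cost. With any other uptake, they save a fixed fraction of the cost, and the function $q_\flat$ shows where gentle hills should be placed.

## Appendix: A lower bound for the motor effort

Since $f(0)$ is free, it may be arbitrarily close to $F$, and $M$ cannot be compared directly with $\int m(f)$. Fix $f_1\in(0,F)$ and define on $[0,F]$
$$W(f)=\frac{\min(f,f_1)}{(F-\min(f,f_1))^2},\qquad \zeta(f)=(F-f)W(f).$$
The third equation of (1) gives
$$u^2\ge2u\zeta-\zeta^2=\frac2\gamma W(f)\dot f+2fW(f)-\zeta(f)^2.$$
For $f\le f_1$, we have $2fW-\zeta^2=U(f)^2$. For $f\ge f_1$, we have $fW\ge U(f_1)^2\ge\zeta^2$. The term $W(f)\dot f$ is the derivative of a bounded function of $f$. Hence
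$$M\ge\int_0^{t_f}m(\min(f,f_1))\,dt-\frac\alpha\gamma\int_0^FW(f)\,df.$$
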